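# A Short Proof of Sharpe Ratio Consistency for Screened Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner, Capponi, Sun and Tan (2026) study the global minimum variance portfolio formed after an imperfect stock screen. Their main theorem says that its estimated squared Sharpe ratio is consistent for that of the target portfolio. We derive this from a single matrix inequality, with no auxiliary lemmas and no separate arguments for selecting too many and too few stocks. Half of their block condition turns out to be unnecessary, and the same argument gives the spectral norm version that they conjecture. One step of the original proof tacitly uses symmetry of the precision matrix estimator, and we show that the statement can fail without it. Transposing one block in the hypothesis repairs the statement and changes nothing for symmetric estimators.

> *"The process of selecting a portfolio may be divided into two stages."*
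>
> — Harry Markowitz, "Portfolio Selection," 1952.

## 1 Introduction

Investors with a large universe of stocks often draw up a short list before they compute any weights. The list depends on data, so the dimension of the portfolio is random. It is then natural to ask whether a few wrong names on the list can spoil the estimated Sharpe ratio.

For a nonrandom list, the theory is well developed. Callot et al. (2021) prove that nodewise regression consistently estimates the variance of the global minimum variance (GMV) portfolio. Caner et al. (2023) obtain Sharpe ratio consistency in factor models. Recently, Uematsu and Tanaka (2026) analyze mean-variance weights estimated after Lasso screening, which is a different target under different assumptions.

The closest work is Caner, Capponi, Sun and Tan (2026), CCST from now on. They introduce *sensible screening* and show in their Theorem A.1 that mild screening errors preserve consistency of the squared GMV Sharpe ratio. Theirs is the only proof we know. It has one lemma for the denominator of the ratio and another for the numerator. Each lemma treats overshooting and undershooting separately and bounds the matrix products block by block. The whole argument takes more than forty numbered displays.

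We replace both lemmas, in both cases, by one bound. Extend the estimated and target precision matrices by zeros to the whole universe, and add up the absolute entries of their difference. Estimation error contributes a vanishing amount per stock, and each misclassified stock contributes a constant. This sum controls the numerator and the denominator at once.

The ingredients are standard. The plan of treating numerator and denominator before taking their ratio comes from Caner et al. (2023) and CCST. Extending a post-selection estimator by zeros is common practice; see, for example, Uematsu and Tanaka (2026). Pairing an $l_1$ norm with a maximum norm is the device of Fan et al. (2012), who put the $l_1$ norm on the weights where we put it on the matrix. Our contribution is to see that one entrywise bound does all the work.

The statement needs one correction. Read literally, for arbitrary nonsymmetric estimators, the theorem of CCST is false, and we give a counterexample. We prove it as it stands for symmetric estimators, and for arbitrary estimators after one block in the hypothesis is transposed. We also work out what the literal hypothesis gives for arbitrary estimators. This recovers the conclusion in every instance where the two lemmas of CCST are true.

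Section 2 sets up the problem and describes the result, and Section 3 concludes. Appendix A has the assumptions and the complete proof. Appendix B covers the counterexample, nonsymmetric estimators and the spectral norm.

## 2 Stock Screening and Weights

The framework is that of CCST. All quantities may depend on the sample size $n$, and limits are taken as $n\to\infty$.

### 2.1 Sensible Screening

The universe consists of $p$ stocks, with mean return vector $\mu\in\mathbb R^p$ estimated by $\hat\mu$. The target is a nonrandom set $\mathcal S^*$ of $p^*\ge1$ stocks. The screen returns a random set $\hat{\mathcal S}$ of $\hat p\ge1$ stocks. A subscript $p^*$ or $\hat p$ on a vector denotes its restriction to $\mathcal S^*$ or $\hat{\mathcal S}$, and $1$ denotes a vector of ones.

**Definition: Sensible Screening.** The screen is *sensible* if $\mathcal S^*\subseteq\hat{\mathcal S}$ whenever $\hat p\ge p^*$, and $\hat{\mathcal S}\subset\mathcal S^*$ whenever $\hat p<p^*$.

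We assume this throughout. The number of misclassified stocks is then
$$d:=|\hat p-p^*|.$$

### 2.2 Precision Matrix Estimation

Let $\Gamma_{p^*}$ be the precision matrix of the stocks in $\mathcal S^*$. It is the inverse of a covariance matrix, hence symmetric. Let $\hat\Gamma_{p^*}$ and $\hat\Gamma_{\hat p}$ be estimators indexed by $\mathcal S^*$ and $\hat{\mathcal S}$. They need not be symmetric.

As in displays (A.1)–(A.2) of CCST, the smaller of the two estimators is taken to be the corresponding principal block of the larger. In particular, when $\hat p>p^*$,
$$
\hat\Gamma_{\hat p}=\begin{bmatrix}\hat\Gamma_{p^*}&\hat\Gamma_{p^*,1}\\ \hat\Gamma_{p^*,2}&\hat\Gamma_{p^*,3}\end{bmatrix},
\tag{2.1}
$$
where the last $d$ rows and columns belong to the wrongly included stocks.

### 2.3 Sharpe Ratio of the Screened Portfolio

Put
$$
x=1'\Gamma_{p^*}1,\qquad y=1'\Gamma_{p^*}\mu_{p^*},\qquad
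\hat x=1'\hat\Gamma_{\hat p}1,\qquad \hat y=1'\hat\Gamma_{\hat p}\hat\mu_{\hat p}.
$$
The target GMV weights are $\Gamma_{p^*}1/x$, with mean return $y/x$ and variance $1/x$. The squared Sharpe ratio and its estimator are
$$
SR_{p^*}^2=y^2/x,\qquad \widehat{SR}_{\hat p}^2=\hat y^2/\hat x,
$$
the latter being defined arbitrarily if $\hat x=0$. The formulas in CCST carry powers of $p^*$ and $\hat p$, which cancel to give these. Theorem A.1 below shows that
$$
\left|\frac{\widehat{SR}_{\hat p}^2}{SR_{p^*}^2}-1\right|=o_p(1).
\tag{2.2}
$$

## 3 Conclusion

A screening mistake affects one row and one column of the precision matrix. If these have bounded absolute sums, $d$ mistakes move the numerator and denominator terms $y$ and $x$ by $O_p(d)$. Both terms are of order $p^*$, so $o_p(p^*)$ mistakes are harmless. For a nonsymmetric estimator, a bound on the row does not bound the column, which is why the original hypothesis needs a correction.

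## Appendix A. Proofs

For a matrix $A$, let $\|A\|_{l_\infty}=\max_i\sum_j|A_{ij}|$ and $|A|_1=\sum_{i,j}|A_{ij}|$. If $A$ has $r$ rows and $v$ is a conformable vector, then directly from the definitions
$$
|A|_1\le r\|A\|_{l_\infty},\qquad |1'Av|\le|A|_1\|v\|_\infty .
$$

The five assumptions are those of CCST, with their numbering. The constants $c,C>0$ do not depend on $n$.

**Assumption A.1.** $d/p^*=o_p(1)$.

**Assumption A.2.** $\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_{l_\infty}=o_p(1)$.

**Assumption A.3.** (i) $\|\mu\|_\infty\le C$. (ii) $\|\hat\mu-\mu\|_\infty=o_p(1)$.

**Assumption A.4.** $\|\Gamma_{p^*}\|_{l_\infty}\le C$.

**Assumption A.5.** (i) $|y|\ge cp^*$. (ii) The smallest eigenvalue of $\Gamma_{p^*}$ is at least $c$.

CCST also let $\hat p$ and $p^*$ grow with $n$, which we do not need. Assumption A.3 concerns the whole universe, as they explain and as they use it. Their theorem further relies, through both lemmas, on the following condition, which they allow to hold with probability approaching one.

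**Condition A.1 (CCST).** (i) When $\hat p>p^*$, the blocks $\hat\Gamma_{p^*,1}$, $\hat\Gamma_{p^*,2}$, $\hat\Gamma_{p^*,3}$ have $l_\infty$ norm at most $C$. (ii) When $\hat p<p^*$, so do the three blocks that border $\hat\Gamma_{\hat p}$ inside $\hat\Gamma_{p^*}$.

We drop part (ii) and transpose the first block in part (i).

**Condition A.1′.** With probability approaching one, when $\hat p>p^*$ the blocks $\hat\Gamma_{p^*,1}'$, $\hat\Gamma_{p^*,2}$, $\hat\Gamma_{p^*,3}$ have $l_\infty$ norm at most $C$.

**Theorem A.1.** *Under Assumptions A.1–A.5 and Condition A.1′, (2.2) holds.*

**Remarks.** 1. If $\hat\Gamma_{\hat p}$ is symmetric, then $\hat\Gamma_{p^*,1}'=\hat\Gamma_{p^*,2}$. Condition A.1 then implies Condition A.1′, so the theorem holds under exactly the hypotheses of CCST.

2. Some such correction is unavoidable for nonsymmetric estimators; see Section B.1.

**Proof of Theorem A.1.** Extend $\hat\Gamma_{\hat p}$ and $\Gamma_{p^*}$ by zeros to $p\times p$ matrices $\hat G$ and $G$. Then
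$$
\hat x=1'\hat G1,\qquad \hat y=1'\hat G\hat\mu,\qquad x=1'G1,\qquad y=1'G\mu .
$$

*Step 1.* We sum the absolute values of the nonzero entries of $\hat G-G$.

- An entry with both indices in $\hat{\mathcal S}\cap\mathcal S^*$ is an entry of $\hat\Gamma_{p^*}-\Gamma_{p^*}$. These contribute at most $p^*\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_{l_\infty}$.
- An entry with an index outside $\mathcal S^*$ is an entry of one of the three matrices in Condition A.1′, each of which has $d$ rows. These contribute at most $3Cd$.
- Any other entry is an entry of $-\Gamma_{p^*}$ in the row or column of an omitted stock. By Assumption A.4 and the symmetry of $\Gamma_{p^*}$, these contribute at most $2Cd$.

Hence, with probability approaching one,
$$
|\hat G-G|_1\le p^*\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_{l_\infty}+5Cd,
\tag{A.1}
$$
and the right side is $o_p(p^*)$ by Assumptions A.1–A.2.

*Step 2.* We have
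$$
|\hat x-x|\le|\hat G-G|_1,\qquad
|\hat y-y|\le|\hat G-G|_1\|\hat\mu\|_\infty+|G|_1\|\hat\mu-\mu\|_\infty .
\tag{A.2}
$$
Both bounds are $o_p(p^*)$, by Step 1, Assumption A.3 and $|G|_1\le Cp^*$. Assumption A.5 gives $x\ge cp^*$ and $|y|\ge cp^*$, so
$$
\hat x/x=1+o_p(1),\qquad \hat y/y=1+o_p(1).
\tag{A.3}
$$
Therefore $\widehat{SR}_{\hat p}^2/SR_{p^*}^2=(\hat y/y)^2(x/\hat x)=1+o_p(1)$. **Q.E.D.**

## Appendix B. Additional Material

Nothing in this appendix is needed for the proof above.

### B.1 Why the Block Condition Must Be Corrected

Take $p^*=n$ and $\hat p=p=n+1$. Let returns have identity covariance matrix, let $\hat\mu=\mu=1$, and set
$$
\hat\Gamma_{\hat p}=\begin{bmatrix}I_n&1_n\\0&1\end{bmatrix}.
$$
The screen is sensible with $d=1$, and $\hat\Gamma_{p^*}=\Gamma_{p^*}=I_n$. Assumptions A.1–A.5 and Condition A.1 hold with $c=C=1$. However, $x=y=n$ and $\hat x=\hat y=2n+1$, so
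$$
\widehat{SR}_{\hat p}^2/SR_{p^*}^2=(2n+1)/n\longrightarrow2 .
$$

The step that fails is display (A.8) of CCST, which bounds $|1'\hat\Gamma_{p^*,1}1|$ by $d\,\|\hat\Gamma_{p^*,2}\|_{l_\infty}$. That bound is valid for symmetric estimators. Here it would read $n\le0$.

The statement of the theorem in CCST lists only the five assumptions, but a block condition is needed even under symmetry. In the same example, $\hat\Gamma_{\hat p}=\operatorname{diag}(I_n,n)$ satisfies all five and gives a ratio of exactly $2$.

### B.2 Nonsymmetric Estimators under the Original Condition

The transposed block is the only possible source of inconsistency. When $\hat p>p^*$, define
$$
a=\frac{1'\hat\Gamma_{p^*,1}1}{x},\qquad
b=\frac{1'\hat\Gamma_{p^*,1}\,\hat\mu_{\hat{\mathcal S}\setminus\mathcal S^*}}{y},
$$
where $\hat\mu_{\hat{\mathcal S}\setminus\mathcal S^*}$ is the restriction of $\hat\mu$ to the wrongly included stocks. Otherwise set $a=b=0$.

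**Theorem B.1.** *Under Assumptions A.1–A.5 and Condition A.1(i),*
$$
\hat x/x=1+a+o_p(1),\qquad \hat y/y=1+b+o_p(1).
\tag{B.1}
$$
*In particular, (2.2) holds if $a$ and $b$ are $o_p(1)$. More generally, provided $x/\hat x=O_p(1)$, (2.2) holds if and only if $(1+b)^2-(1+a)=o_p(1)$.*

**Remarks.** 1. Lemmas A.1 and A.2 of CCST assert that $\hat x-x$ and $\hat y-y$ are $o_p(p^*)$. Since $x$ and $|y|$ are of exact order $p^*$, (B.1) shows that these assertions are true precisely when $a$ and $b$ are $o_p(1)$. So Theorem B.1 covers every instance in which the original argument can succeed.

2. Suppose that $\|\hat\Gamma_{\hat p}-\Theta\|_{l_\infty}=o_p(1)$ for some symmetric, possibly random, matrix $\Theta$. Comparing the two off-diagonal blocks of (2.1) with those of $\Theta$ gives
$$
|\hat\Gamma_{p^*,1}|_1\le|\hat\Gamma_{p^*,2}|_1+|\hat\Gamma_{\hat p}-\Theta|_1\le Cd+\hat p\,\|\hat\Gamma_{\hat p}-\Theta\|_{l_\infty}=o_p(p^*).
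$$
Thus $a$ and $b$ are $o_p(1)$. The original condition therefore suffices for a nonsymmetric estimator, such as nodewise regression, whenever it is $l_\infty$-consistent on the screened set.

**Proof of Theorem B.1.** Replace the block $\hat\Gamma_{p^*,1}$ by zero. The modified estimator satisfies Condition A.1′, and its values of $\hat x$ and $\hat y$ are $\hat x-ax$ and $\hat y-by$. Applying (A.3) to it gives (B.1), and hence the first claim.

Condition A.1(i) gives $|\hat\Gamma_{p^*,1}|_1\le Cp^*$, so $a$, $b$ and $\hat x/x$ are $O_p(1)$. Whenever $\hat x\ne0$,
$$
\frac{\hat x}{x}\left(\frac{\widehat{SR}_{\hat p}^2}{SR_{p^*}^2}-1\right)
=\Big(\frac{\hat y}{y}\Big)^2-\frac{\hat x}{x}
=(1+b)^2-(1+a)+o_p(1).
$$
The equivalence follows because $\hat x/x$ and its reciprocal are both $O_p(1)$. **Q.E.D.**

### B.3 Spectral Norm Consistency

After their Assumption A.2, CCST conjecture that consistency in the spectral norm $\|\cdot\|_2$ would serve as well.

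**Corollary B.1.** *Theorems A.1 and B.1 remain true if Assumption A.2 is replaced by $\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_2=o_p(1)$.*

**Proof of Corollary B.1.** The first group of entries in Step 1 forms a principal submatrix of $\hat\Gamma_{p^*}-\Gamma_{p^*}$. Its order is at most $p^*$ and its spectral norm is at most $\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_2$. Apply the Cauchy–Schwarz inequality to this group and keep the bounds on the other two. With probability approaching one, for all $v\in\mathbb R^p$,
$$
|1'(\hat G-G)v|\le\big(p^*\|\hat\Gamma_{p^*}-\Gamma_{p^*}\|_2+5Cd\big)\|v\|_\infty .
$$
Taking $v=1$ and $v=\hat\mu$ gives (A.2) with the term in parentheses, which is $o_p(p^*)$, in place of $|\hat G-G|_1$. The rest of both proofs is unchanged. **Q.E.D.**
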